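# The Price of Plug-and-Play Design of Redundant Sensors in Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Duan, Duan and Shi proposed designing norm-bounded redundant sensors for a Kalman filter in a plug-and-play manner, leaving installed sensors unchanged. This paper determines the worst-case cost of that restriction for a growing network of scalar sensors with a common norm bound and noise variance. We seek one sequence of sensors whose first $\lfloor\alpha m\rfloor$ members give, for every $m$, a steady-state a priori mean square error within a factor $K$ of the best $m$ jointly designed sensors. Doubling achieves $\alpha=4$ and $K=1$. We prove that for $\alpha<4$ no finite $K$ works for all systems, even for stable, nonexpansive dynamics. If the original error is at most $\kappa$ times the trace of the process noise covariance, the best $K$ has order exactly $\kappa^{1/N(\alpha)}$, for a combinatorially defined integer $N(\alpha)$. This order is $\kappa^{1/2}$ at $\alpha=1$ and $\kappa^{1/4}$ at $\alpha=2$. For arbitrary systems of dimension at most $n$, the threshold 4 becomes $4-(4\pi^2+o(1))/(\log_2 n)^2$. Finally, adding optimal sensors one at a time has no guarantee for any $\alpha$ and $K$, already in dimension eight.

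**Keywords:** Redundant sensors, Plug-and-play design, Kalman filter, Lower bounds, Online bidding.

## 1 Introduction

Sensor networks are often built in stages. An initial network makes a process observable, and further sensors are added as funds become available. The final budget is usually unknown when the first additions are made, and installed sensors are expensive to change.

Every added sensor helps the filter, but a good early addition need not belong to a good larger design. This paper asks how much accuracy, or how many sensors, must be given up for never revisiting a decision.

### 1.1 Related Works

Ren, Duan, Duan and Shi [1] show that redundant sensors never increase the steady-state error covariance, and they characterize strict improvement. They also pose the problem of choosing the added output matrix, under a norm constraint, to minimize the mean square error (MSE). They distinguish their method from complete redesign, as in [2], by its plug-and-play character. They do not quantify what is lost by keeping earlier sensors.

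Liu, Chong and Scharf [3] study sequentially designed unit-norm measurements of a static Gaussian vector and show that the greedy choice can be suboptimal. Their example with an unbounded gap restricts the measurements to a finite list. For steady-state Kalman filtering, Ye, Woodford, Roy and Sundaram [4] show that greedy selection from a finite list can be arbitrarily poor, and that the selection problem is hard to approximate. These results limit particular algorithms or efficient algorithms. Our main lower bounds apply to every sequence of freely designed sensors, however it is computed.

The closest work in method is that of Chrobak, Kenyon, Noga and Young [5]. They prove that nested solutions of the $k$-median problem need four times as many facilities, by an equivalence with *online bidding*. We borrow from them the constant 4, the bidding problem, and the idea of disjoint groups of increasing size and quality. Their argument counts members of a finite set. A freely designed sensor can mix all groups with arbitrary weights, and a filter can combine readings over time, so that count is not available here. Recovering it is the main technical step of this paper. The trigonometric recurrence behind our dimension-dependent bound is familiar from searching a bounded line [6].

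### 1.2 Contributions

All results concern scalar sensors with a common norm bound and noise variance.

1) **Systems in Which Sensors Cannot Be Reused.** **Theorem 1** constructs stable systems in which arbitrary linear sensors behave like members of disjoint groups. In **Corollary 2**, near-optimal designs for the budgets $1,\dots,N$ cannot share a single sensor.

2) **Tradeoff Between Sensors and Accuracy.** **Theorem 2** gives the worst-case loss of the best plug-and-play design for every sensor overhead $\alpha\ge1$, up to a factor depending only on $\alpha$. **Theorem 3** gives the asymptotic dependence of the critical overhead on the state dimension.

3) **Failure of Repeated Optimal Design.** **Theorem 4** shows that any prescribed number of optimal additions of $b$ sensors can be arbitrarily worse than $b+1$ jointly designed sensors, in dimension $4(b+1)$.

**Notation:** $[M]=\{1,\dots,M\}$ and $\max\emptyset=0$. The transpose and conjugate transpose are $X^\top$ and $X^H$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Inequalities between symmetric matrices are in the semidefinite order. The variable $q$ ranges over the unit circle, and $\langle f\rangle$ is the mean of $f(q)$ over that circle.

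## 2 Problem Formulation and Preliminaries

### 2.1 Modeling Formulation

The process and the original network are
$$x_{k+1}=Ax_k+w_k,\qquad \bar y_k=\bar Cx_k+\bar v_k,$$
where $x_k\in\mathbb R^n$. The noises are independent, zero-mean, white and Gaussian, with covariances $Q\ge0$ and $\bar R>0$. Put $G_0=\bar C^\top\bar R^{-1}\bar C$. An *instance* is a system satisfying the assumptions of [1].

**Assumption 1.** $A$ is invertible, $(A,\bar C)$ is observable, and $(A,\sqrt Q)$ is controllable.

A redundant sensor is a row vector $c$ with $\|c\|\le1$. It measures $cx_k$ in independent white Gaussian noise of variance one. Any other common norm bound and noise variance reduce to this case by rescaling the state.

A *design* $\tilde C$ is a matrix whose rows are such sensors. Its steady-state a priori error covariance solves
$$P=A(I+PG)^{-1}PA^\top+Q,\qquad G=G_0+\tilde C^\top\tilde C. \tag{1}$$
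Write $J(\tilde C)=\operatorname{tr}P$, and let $J_m^*$ be the minimum of $J$ over designs with $m$ rows. If $\bar P$ is the covariance without redundant sensors, then
$$\operatorname{tr}\bar P=J_0^*\ge J_1^*\ge J_2^*\ge\dots\ge\operatorname{tr}Q>0 .$$

### 2.2 Problem Statement

The benchmark $J_m^*$ allows all redundant sensors to be redesigned for each budget. The original network stays fixed throughout.

**Definition 1.** A *plan* is an infinite sequence $c_1,c_2,\dots$ of redundant sensors. For $\alpha,K\ge1$, it is *$(\alpha,K)$-competitive* if
$$J(c_1,\dots,c_{\lfloor\alpha m\rfloor})\le KJ_m^*\qquad\text{for every integer }m\ge1 .$$

A plan may use full knowledge of the instance and unlimited computation.

**Problem 1.** For which $\alpha$ and $K$ is a competitive plan guaranteed to exist?

A *myopic round of size $b$* adds $b$ sensors that globally minimize $J$, given the sensors already installed. This is an exact solution of the design problem of [1].

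**Problem 2.** Do repeated myopic rounds give a competitive plan?

### 2.3 Preliminaries

If $A$ is Schur stable, (1) has a unique positive semidefinite solution for all $Q,G\ge0$. It is the error covariance of the stationary state given all earlier measurements [7]. We use $J$ and $J_m^*$ for such systems even when Assumption 1 fails.

**Lemma 1.**

1. If $t\ge1$ and $t\tilde C_1^\top\tilde C_1\ge\tilde C_2^\top\tilde C_2$, then $J(\tilde C_1)\le tJ(\tilde C_2)$.
2. The minimum $J_m^*$ is attained.
3. On the set where $A$ is Schur stable, $\operatorname{tr}P$ is continuous in $(A,Q,G)$.

*Proof.* The Riccati iterates started at zero increase to $P$. Each iterate is continuous in the data, nondecreasing in $Q$ and nonincreasing in $G$. Replacing $(Q,G)$ by $(tQ,G/t)$ multiplies $P$ by $t$. These facts give statement 1.

They also show that $\operatorname{tr}P$ is lower semicontinuous, which gives statement 2. For stable $A$, the iterates started at the stationary state covariance decrease to $P$ and are continuous in the data. Hence $\operatorname{tr}P$ is also upper semicontinuous. ∎

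**Lemma 2** (See [7], [8]).

1. (Kolmogorov–Szegő) A stationary scalar Gaussian sequence with spectral density $\Phi$ has one-step prediction error variance $\exp\langle\log\Phi\rangle$.
2. (Mahler) Every coefficient of a nonzero polynomial $g$ of degree at most $s$ has modulus at most $2^s\exp\langle\log|g|\rangle$.

**Definition 2.** Let $\mathcal U$ be a nonempty finite set of positive integers, called *targets*. A *bid set* is a subset $X\subseteq\mathcal U$ containing $\max\mathcal U$. Its *payment* $\operatorname{pay}_X(t)$ is the sum of its elements up to and including the smallest one that is at least $t$. Define
$$\tau(\mathcal U)=\min_X\max_{t\in\mathcal U}\frac{\operatorname{pay}_X(t)}t,\qquad \tau_N=\sup_{|\mathcal U|\le N}\tau(\mathcal U).$$

**Lemma 3** (See [5, Theorem 4]). $\sup_N\tau_N=4$.

Since $\tau_1=1$, the integer
$$N(\alpha)=\min\{N:\tau_N>\alpha\}$$
is well defined and at least 2 for $1\le\alpha<4$.

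## 3 The Effects of Keeping Installed Sensors

We construct a system whose MSE is dominated by the error in one signal $\theta$. The original network observes $\theta$ through $N$ chains of sensors, each sensor having its own disturbance. As in additive secret sharing, a chain reveals $\theta$ once all its disturbances are known. The shares occur at different times, which prevents one static sensor from adding them up.

Fix positive integers $b_1<\dots<b_N$, and put $d=\sum_jb_j$ and $D=b_N$. Index the coordinates of $\mathbb R^d$ by pairs $(j,i)$ with $i\in[b_j]$. The coordinates with first index $j$ form *block $j$*.

The parameters are $\Lambda,U,a\ge1$, noise levels $\sigma_j>0$, and an integer $L\ge1$. We require $a=1$ or $L=1$, and put $W=a^2L$. Take independent zero-mean white Gaussian sequences:

- $\theta_k$, of variance 1;
- $z_{j,i,k}$ for $1\le i\le b_j$, of variance $\Lambda^2$;
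- $u_{j,i,k}$ for $1\le i<b_j$, of variance $\Lambda^2$.

The state is
$$x_k=\big(Uz_k;\ \ u_k/\Lambda,\ u_{k-1}/\Lambda;\ \ \theta_k,\dots,\theta_{k-D};\ \ a\theta_{k-D-1},\dots,a\theta_{k-D-L}\big). \tag{2}$$
Its last $L$ coordinates are called the *tail*. With the conventions $u_{j,0,k}=\theta_k$ and $u_{j,b_j,k}=0$, the original network is
$$\bar y_{j,i,k}=z_{j,i,k}+u_{j,i,k}-u_{j,i-1,k-1}+\bar v_{j,i,k},\qquad \operatorname{Var}\bar v_{j,i,k}=\sigma_j^2 . \tag{3}$$

The process is a bank of delay lines. Thus $A$ is nilpotent, $\|A\|=a$, and $Q$ is diagonal. The dimension is $3d-2N+D+1+L$, which is at most $4d$ when $L=1$. The coordinates outside the tail have total variance at most $4dU^2\Lambda^2$.

To meet Assumption 1, we will finally replace the data by
$$(1-\eta)A+\eta I,\qquad Q+\eta I,\qquad G_0+\eta I,\qquad 0<\eta\le\tfrac12 . \tag{4}$$
This is a Schur stable instance, and its state matrix has norm at most one if $a=1$. By Lemma 1 and compactness, its cost tends to the unperturbed cost as $\eta\to0$, uniformly over designs with a bounded number of rows. The next two lemmas concern the unperturbed system.

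**Lemma 4.** For each $j$,
$$J^*_{b_j}\le Wb_j(\sigma_j^2+U^{-2})+4dU^2\Lambda^2 .$$

*Proof.* Measure the $b_j$ coordinates $Uz_{j,i,k}$. Equation (3) telescopes to
$$\sum_{i=1}^{b_j}(z_{j,i,k+i}-\bar y_{j,i,k+i})=\theta_k-\sum_{i=1}^{b_j}\bar v_{j,i,k+i}.$$
So the measurements up to time $k+D$ estimate $\theta_k$ with error variance at most $b_j(\sigma_j^2+U^{-2})$. This applies to every tail coordinate. Estimate all other coordinates by zero. ∎

Let $h_j(q)\in\mathbb C^d$ have the entry $q^{-i}$ at position $(j,i)$ and zeros outside block $j$. For a design $\tilde C$, let $C_z$ consist of the columns acting on $Uz_k$. Put $f(q)=\sum_l f_lq^{-l}$, where $f_l$ is the column acting on $\theta_{k-l}$. The tail columns are included in this sum if $L>1$, and the tail column is omitted if $L=1$. For a design with at most $M$ rows, Parseval's identity gives
$$\langle\|f\|^2\rangle\le M-\|C_z\|_F^2 . \tag{5}$$

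**Lemma 5.** Let $\tilde C$ have at most $M$ rows, and let $\zeta(q)\in\mathbb C^d$ be any measurable function. Put $\rho=d(1+\|\zeta\|)/\Lambda$ and
$$E=1+2\rho^2+\sum_{j=1}^N\frac{|h_j^H\zeta-1|^2}{\sigma_j^2}+\Big(\|f\|+U\|C_z\zeta\|+\sqrt{2M}\,\rho\Big)^2 .$$
Then $J(\tilde C)\ge W\exp(-\langle\log E\rangle)$.

*Proof.* Let $Y$ be the record of all original and redundant measurements at all times, past and future. If $L=1$, delete the tail term from each redundant measurement in $Y$. We claim that
$$J(\tilde C)\ge W\operatorname{Var}(\theta_0\mid Y,\theta_{-1},\theta_{-2},\dots). \tag{6}$$
If $L>1$, then $a=1$, and each of the $L$ tail coordinates has error variance at least $\operatorname{Var}(\theta_0\mid Y)$. If $L=1$, the tail is $a\theta_{k-D-1}$, and the terms deleted before time $k$ involve only $\theta_s$ with $s<k-D-1$. In both cases (6) follows by stationarity, because further conditioning cannot increase the error.

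The smoothing error $e_k=\theta_k-\mathbb E[\theta_k\mid Y]$ is a stationary Gaussian sequence independent of $Y$. The variance in (6) is therefore its one-step prediction error variance. By Lemma 2, it suffices to show that its spectral density satisfies $\Phi\ge1/E$.

Divide each original measurement by its noise level. Then $Y$ is a filtered version of the unit white noise $(\theta,u/\Lambda,z/\Lambda)$, plus independent unit white noise. If $H(q)$ is the transfer matrix, the Wiener smoothing formula gives $\Phi=[(I+H^HH)^{-1}]_{11}$. By the Cauchy–Schwarz inequality, every vector $\xi$ with first entry 1 satisfies
$$1\le\Phi\,\big(\|\xi\|^2+\|H\xi\|^2\big).$$

Choose $\xi=(1,\psi/\Lambda,\zeta/\Lambda)$, where
$$\psi_{j,i}=q^{-i}\Big(1-\sum_{l=1}^i q^l\zeta_{j,l}\Big),\qquad 1\le i<b_j .$$
Since $|\psi_{j,i}|\le1+\sqrt d\,\|\zeta\|$, both $\|\psi\|/\Lambda$ and $\|\zeta\|/\Lambda$ are at most $\rho$.

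By (3), the entry of $H\xi$ for sensor $(j,i)$ vanishes when $i<b_j$. For $i=b_j$ it equals $q^{-b_j}(h_j^H\zeta-1)/\sigma_j$. The entries for the redundant sensors form the vector
$$f+UC_z\zeta+C_u\begin{bmatrix}\psi/\Lambda\\ q^{-1}\psi/\Lambda\end{bmatrix},$$
where $C_u$ is a submatrix of $\tilde C$, so $\|C_u\|\le\sqrt M$. Hence $\|\xi\|^2+\|H\xi\|^2\le E$. ∎

The next lemma assigns whole chains to arbitrary sets of sensors. For a real orthogonal projector $\Pi$ on $\mathbb R^d$ and $0\le\ell<N$, define
$$V_\ell=[h_{\ell+1},\dots,h_N],\qquad \Gamma_\ell=V_\ell^H(I-\Pi)V_\ell,\qquad \mu_\ell(\Pi)=\langle\det\Gamma_\ell\rangle .$$
Put $\mu_N=1$. Each $\mu_\ell$ is a continuous function of $\Pi$.

Call a map $B$ from subsets of $[M]$ to subsets of $[N]$ an *allocation* if
$$\mathcal I\subseteq\mathcal I'\ \Rightarrow\ B(\mathcal I)\subseteq B(\mathcal I'),\qquad\text{and}\qquad \sum_{j\in B(\mathcal I)}b_j\le|\mathcal I| . \tag{7}$$

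**Lemma 6.** There is $\mu_*>0$, depending only on $b_1,\dots,b_N$ and $M$, with the following property. Given any $M$ vectors in $\mathbb R^d$, let $\Pi_{\mathcal I}$ project onto the span of those indexed by $\mathcal I$. Then some allocation $B$ satisfies
$$\mu_{\max B(\mathcal I)}(\Pi_{\mathcal I})\ge\mu_*\qquad\text{for all }\mathcal I\subseteq[M].$$

*Proof.* Let $Z_j$ be the coordinate subspace of blocks $1,\dots,j$, with $Z_0=\{0\}$. For a subspace $S\subseteq\mathbb R^d$, let $S_j$ be the projection of $S\cap Z_j$ onto block $j$, and put
$$\mathcal B(S)=\{j:S_j=\mathbb R^{b_j}\}.$$
This set grows with $S$. Since $\dim S_j=\dim(S\cap Z_j)-\dim(S\cap Z_{j-1})$, we have $\sum_{j\in\mathcal B(S)}b_j\le\dim S$.

Let $\Pi$ project onto $S$, and let $\ell=\max\mathcal B(S)$. We claim that $\mu_\ell(\Pi)>0$. We may assume $\ell<N$. For each $j>\ell$, fix a nonzero real vector $r_j\in\mathbb R^{b_j}$ orthogonal to $S_j$.

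If $\det\Gamma_\ell(q)=0$, a nonzero combination of $h_{\ell+1}(q),\dots,h_N(q)$ lies in the complexification of $S$. Let $j$ be the largest index with a nonzero coefficient. The real and imaginary parts of the combination lie in $S\cap Z_j$, so $\sum_i r_{j,i}q^{-i}=0$. This happens for only finitely many $q$. Since $\Gamma_\ell\ge0$, the claim follows.

It remains to make the bound uniform. Let $\mathcal F$ be the set of all families $(\Pi_{\mathcal I})_{\mathcal I\subseteq[M]}$ of real orthogonal projectors such that $\operatorname{tr}\Pi_{\mathcal I}\le|\mathcal I|$, and $\Pi_{\mathcal I}\le\Pi_{\mathcal I'}$ whenever $\mathcal I\subseteq\mathcal I'$. This set is compact, and it contains every family in the statement.

Each family $F\in\mathcal F$ defines an allocation $B_F(\mathcal I)=\mathcal B(\operatorname{range}\Pi_{\mathcal I})$. By the claim and continuity, there are a number $\delta_F>0$ and an open neighborhood of $F$ in which every family $(\Pi'_{\mathcal I})$ satisfies
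$$\mu_{\max B_F(\mathcal I)}(\Pi'_{\mathcal I})\ge\delta_F\qquad\text{for all }\mathcal I.$$
The allocation $B_F$ is held fixed throughout this neighborhood. Finitely many such neighborhoods cover $\mathcal F$, and we take $\mu_*$ to be the least of their constants. ∎

**Theorem 1.** Let $b_1<\dots<b_N$ and $M$ be positive integers, and let $d=\sum_jb_j$. There is $\nu>0$, depending only on these integers, such that for every $\varepsilon\in(0,1)$ some instance has the following properties.

1. $A$ is Schur stable, $Q$ is diagonal, and $\operatorname{tr}\bar P\le12d\,\varepsilon^{-N}\operatorname{tr}Q$.
2. For any sensors $c_1,\dots,c_M$ there is an allocation $B$ such that, for all $\mathcal I\subseteq[M]$ and $j\in[N]$,
$$\max B(\mathcal I)<j\quad\Longrightarrow\quad J\big((c_i)_{i\in\mathcal I}\big)\ge\frac\nu\varepsilon\,J^*_{b_j}.$$

The instance can be chosen with $n\le4d$. Alternatively, it can be chosen with $\|A\|\le1$, in which case $n$ depends on $\varepsilon$.

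*Proof.* In (2)–(3), take
$$\Lambda=1,\qquad\sigma_j^2=\varepsilon^j,\qquad U^2=\varepsilon^{-N},\qquad W=\lceil\varepsilon^{-2N}\rceil .$$
For the two alternatives, use $(a,L)=(\sqrt W,1)$ and $(a,L)=(1,W)$, respectively. Then $\operatorname{tr}Q\ge\varepsilon^{-N}$ and $\operatorname{tr}\bar P\le W+4dU^2\le6d\varepsilon^{-2N}$. Lemma 4 gives
$$J^*_{b_j}\le6dW\varepsilon^j . \tag{8}$$

Apply Lemma 6 to the parts of $c_1,\dots,c_M$ that act on $Uz_k$. Fix $\mathcal I$ with $\ell=\max B(\mathcal I)<j$, and let $\tilde C$ be the design indexed by $\mathcal I$. Put $\Pi=\Pi_{\mathcal I}$ and $\Delta=\det\Gamma_\ell$. Then $q^d\Delta(q)$ is a polynomial of degree at most $2d$ whose coefficient of $q^d$ is $\langle\Delta\rangle\ge\mu_*$. By Lemma 2,
$$\exp\langle\log\Delta\rangle\ge4^{-d}\mu_* . \tag{9}$$

Away from the finitely many zeros of $\Delta$, define
$$\zeta=(I-\Pi)V_\ell\Gamma_\ell^{-1}\mathbf 1,$$
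where $\mathbf 1$ is the all-ones vector. Then $C_z\zeta=0$, and $h_i^H\zeta=1$ for all $i>\ell$.

The columns of $V_\ell$ are orthogonal with squared norms at most $d$, so $\Gamma_\ell\le dI$. It follows that $\Delta\le d^N$ and
$$\|\zeta\|^2=\mathbf 1^\top\Gamma_\ell^{-1}\mathbf 1\le Nd^{N-1}/\Delta\le d^N/\Delta .$$
Thus $1\le\rho^2\le4d^{N+2}/\Delta$. For $i\le\ell$ we have $|h_i^H\zeta-1|\le\rho$ and $\sigma_i^{-2}\le\varepsilon^{-\ell}$. Therefore
$$E\le\varepsilon^{-\ell}\,\frac{4d^{N+2}}{\Delta}\,\big(3+N+4M+2\|f\|^2\big).$$
Lemma 5, Jensen's inequality, (5) and (9) now give
$$J(\tilde C)\ge\nu_1W\varepsilon^{\ell}\ge\nu_1W\varepsilon^{j-1},\qquad \nu_1=\frac{\mu_*}{4^{d+1}d^{N+2}(3+N+6M)} .$$
By (8), $J(\tilde C)\ge\nu_1J^*_{b_j}/(6d\varepsilon)$.

Finally, apply (4) with $\eta$ so small that the cost of every design with at most $M+D$ rows changes by a factor between $1/2$ and $2$. Both properties then hold with $\nu=\nu_1/(24d)$. ∎

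**Corollary 1.** Let $M\ge\alpha b_N$. If the instance of Theorem 1 has an $(\alpha,K)$-competitive plan with $K<\nu/\varepsilon$, then $\tau(\{b_1,\dots,b_N\})\le\alpha$.

*Proof.* Take the allocation of the first $M$ sensors of the plan. Put $\mathcal I_j=[\lfloor\alpha b_j\rfloor]$ and $\ell_j=\max B(\mathcal I_j)$. Theorem 1 gives $\ell_j\ge j$, and $\ell_j$ is nondecreasing by (7).

Use the bid set $X=\{b_{\ell_1},\dots,b_{\ell_N}\}$. Every bid paid for the target $b_j$ is among $b_{\ell_1},\dots,b_{\ell_j}$, and these indices all lie in $B(\mathcal I_j)$. By (7), $\operatorname{pay}_X(b_j)\le|\mathcal I_j|\le\alpha b_j$. ∎

**Corollary 2.** For all $N$ and $K$ there is a Schur stable instance with $\|A\|\le1$ and the following property. Suppose that, for each $m\in[N]$, a set $\mathcal I_m$ of at most $m$ sensors from a common stock has MSE at most $KJ_m^*$. Then the sets $\mathcal I_1,\dots,\mathcal I_N$ are pairwise disjoint.

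*Proof.* Take $b_j=j$, $M=N(N+1)/2$ and $\varepsilon<\nu/K$. The sets involve at most $M$ sensors, so Theorem 1 applies. It gives $\max B(\mathcal I_m)\ge m$, and (7) then forces $B(\mathcal I_m)=\{m\}$. Hence $B(\bigcup_m\mathcal I_m)=[N]$, and the union has at least $1+\dots+N$ members. ∎

**Remark 1.** Corollary 2 allows sensors to be switched off. Even so, an operator who keeps at most $m$ redundant sensors active at stage $m$, and stays within the factor $K$, must replace all of them at each of the $N$ stages.

## 4 The Optimal Plug-and-Play Design of Redundant Sensors

The ratio $\operatorname{tr}\bar P/\operatorname{tr}Q$ bounds the total improvement available from redundant sensors. For $\kappa\ge1$, let $K(\alpha,\kappa)$ be the infimum of all $K\ge1$ such that every instance with $\operatorname{tr}\bar P\le\kappa\operatorname{tr}Q$ has an $(\alpha,K)$-competitive plan. The following theorem answers Problem 1.

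**Theorem 2.**

1. If $\alpha\ge4$, then $K(\alpha,\kappa)=1$.
2. If $1\le\alpha<4$, there is $\nu_\alpha>0$ such that, for all $\kappa\ge1$,
$$\nu_\alpha\,\kappa^{1/N(\alpha)}\le K(\alpha,\kappa)\le\kappa^{1/N(\alpha)} .$$

The lower bound remains valid when only instances with Schur stable $A$, $\|A\|\le1$ and diagonal $Q$ are allowed.

*Proof.* For statement 1, use the doubling strategy of [5]: install optimal designs with $1,2,4,\dots$ sensors in turn. If $2^{i-1}<m\le2^i$, the design of size $2^i$ is complete after $2^{i+1}-1<4m$ sensors. By Lemma 1, the MSE is then at most $J_m^*$.

For statement 2, write $N=N(\alpha)$.

**Upper bound:** Put $K=\kappa^{1/N}$ and $m_0=0$. Let $m_{i+1}$ be the least $m$ with $J_m^*<J_{m_i}^*/K$, if there is one. The index $m_N$ cannot exist, since it would satisfy $J^*_{m_N}<\operatorname{tr}\bar P/\kappa\le\operatorname{tr}Q$. If $m_1$ does not exist, every plan works.

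Otherwise $\mathcal U=\{m_1,m_2,\dots\}$ has at most $N-1$ elements, so $\tau(\mathcal U)\le\tau_{N-1}\le\alpha$. Take an optimal bid set for $\mathcal U$. Install optimal designs of those sizes in increasing order, and then continue arbitrarily.

Given $m$, let $i\ge0$ be the largest index with $m_i\le m$. The first $\lfloor\alpha m\rfloor$ sensors contain an optimal design of size at least $m_i$. Their MSE is at most $J^*_{m_i}\le KJ_m^*$.

**Lower bound:** Fix a target set with at most $N$ elements and $\tau(\mathcal U)>\alpha$. By the minimality of $N$, it has exactly $N$ elements $b_1<\dots<b_N$. For $\kappa>12d$, apply Theorem 1 with $M=4b_N$ and $\varepsilon=(12d/\kappa)^{1/N}$, choosing $\|A\|\le1$. The instance satisfies $\operatorname{tr}\bar P\le\kappa\operatorname{tr}Q$, so Corollary 1 gives
$$K(\alpha,\kappa)\ge\nu\,\big(\kappa/(12d)\big)^{1/N}.$$
For $\kappa\le12d$, use $K(\alpha,\kappa)\ge1$ and decrease the constant. ∎

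**Remark 2.** More accurate hardware does not move the threshold 4. By the scaling argument of Lemma 1, dividing the noise variance of the plan's sensors by a fixed $t\ge1$ reduces their MSE by at most the factor $t$.

Approaching the overhead 4 requires growing dimension. Let $\alpha_n$ be the infimum of all $\alpha\ge1$ for which some finite $K$ gives an $(\alpha,K)$-competitive plan in every instance of dimension at most $n$. No bound on $\|A\|$ is imposed here.

**Theorem 3.** As $n\to\infty$,
$$\alpha_n=4-\frac{4\pi^2}{(\log_2n)^2}+O\!\left(\frac{\log\log n}{(\log n)^3}\right).$$
Moreover, for $n\ge2$, every instance of dimension at most $n$ has a $\big(4\cos^2\frac{\pi}{\log_2n+6},\,8\big)$-competitive plan.

*Proof.* **Upper bound:** Put $\varphi=\pi/(\log_2n+6)$, $\lambda=2\cos\varphi$ and $\alpha=\lambda^2$. The numbers $g_i=\lambda^{i-1}\sin(i\varphi)/\sin\varphi$ satisfy
$$g_0=0,\qquad g_1=1,\qquad g_{i+1}=\alpha(g_i-g_{i-1}).$$
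Let $t_i=g_i-g_{i-1}=g_{i+1}/\alpha$. For $1\le i\le\lfloor\pi/\varphi\rfloor-2$ we have $\sin((i+1)\varphi)\ge\sin\varphi$, and hence $t_i\ge\lambda^{i-2}$. At the last of these indices,
$$t_i\ge\lambda^{\log_2n+1}\ge2n\left(1-\frac{\pi^2(\log_2n+1)}{2(\log_2n+6)^2}\right)\ge n .$$
Let $p$ be the first index with $t_p\ge n$. Since $t_1=1$, we have $p\ge2$.

First install optimal designs of sizes $\lfloor t_1\rfloor,\dots,\lfloor t_{p-1}\rfloor$. Their total size $s$ satisfies $s+n\le g_p=\alpha t_{p-1}<4n$.

Then install batches $r=0,1,2,\dots$. Batch $r$ has $2^rn$ sensors, and its matrix $\tilde C^\top\tilde C$ is one eighth of that of an optimal design with $8\cdot2^rn$ sensors. To see that such a batch exists, note that the required matrix has trace at most $2^rn$. Pad its square root with zeros to $2^rn$ rows. By the Schur–Horn theorem [9], left multiplication by a suitable orthogonal matrix makes all row norms equal, and they are then at most one.

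Suppose that $m\le t_i$ for some $i<p$, and take the first such $i$. The design of size $\lfloor t_i\rfloor\ge m$ is complete after at most $g_i\le\alpha m$ sensors, so the MSE is at most $J_m^*$.

Otherwise $\alpha m>g_p\ge s+n$, so batch 0 is complete among the first $\lfloor\alpha m\rfloor$ sensors. If $r$ is the last complete batch, then
$$m\le\lfloor\alpha m\rfloor<s+(2^{r+2}-1)n\le8\cdot2^rn .$$
Lemma 1 bounds the MSE by $8J_m^*$. Expanding the cosine gives the upper bound on $\alpha_n$.

**Lower bound:** Let $n$ be large and $\delta=(\log_2n)^{-3}$. Put $b_1=1$ and $b_{j+1}=\lfloor(1+\delta)(b_j+1)\rfloor$. Let $N$ be the largest index with $b_N\le\delta n/8$. Since $(1+\delta)b_j<b_{j+1}\le4b_j$, we have
$$b_N>\delta n/32,\qquad 4d\le8b_N/\delta\le n .$$

Suppose that some $\alpha<4$ and finite $K$ work in all dimensions up to $n$. Apply Theorem 1 with dimension at most $4d$ and with $\varepsilon$ small. Corollary 1 gives bids $t_1<\dots<t_p=b_N$ of ratio at most $\alpha$.

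Put $t_0=0$, $s_i=t_1+\dots+t_i$ and $\beta=\alpha(1+\delta)$. The least target above $t_i$ is at most $(1+\delta)(t_i+1)$, so
$$s_{i+1}\le\beta(t_i+1),\qquad 0\le i<p . \tag{10}$$
If $\beta\ge4$, then $\alpha\ge4-4\delta$, which suffices. Otherwise write $\beta=\lambda^2$ with $\lambda=2\cos\varphi$ and $0<\varphi\le\pi/3$.

By (10), the first four partial sums are at most $4,20,84,340$. Hence $p\ge5$ for large $n$. The numbers $r_i=(s_i-\beta)/\lambda^i$ are positive for $i\ge3$, because $s_3\ge6$. Inequality (10) becomes
$$r_{i+1}+r_{i-1}\le\lambda r_i,\qquad 4\le i\le p-1 . \tag{11}$$

Multiply (11) by $\sin\frac{\pi(i-3)}{p-3}$, sum over $i$, and discard the two positive boundary terms on the left. This gives $2\cos\frac\pi{p-3}\le\lambda$, so $\varphi\le\pi/(p-3)$.

Since $\lambda<2$, (11) also shows that $r_3,\dots,r_p$ is a concave sequence. Thus $r_p\le pr_4\le340p$, and
$$\delta n/32<b_N\le s_p\le4+340\,p\,2^p .$$
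It follows that $p\ge\log_2n-O(\log\log n)$. Finally,
$$\alpha\ge\beta-4\delta\ge4-4\varphi^2-4\delta\ge4-\frac{4\pi^2}{(p-3)^2}-4\delta,$$
which is the required bound. ∎

The plans above design each batch without regard to earlier batches. It may seem better to optimize each addition for the network already in place. The next theorem shows that this can be much worse, which answers Problem 2.

**Theorem 4.** For all positive integers $b,T$ and every $K\ge1$, there is a Schur stable instance of dimension $4(b+1)$ in which every run of $T$ myopic rounds of size $b$ ends with MSE greater than $KJ^*_{b+1}$.

*Proof.* In (2)–(3), take $N=1$, $d=b_1=b+1$, $L=1$ and
$$U^2=4Kd(1+Tb),\qquad\sigma_1=1/U,\qquad a=\Lambda^2 .$$
The dimension is $4d$, and $W=\Lambda^4$. We let $\Lambda\to\infty$ with $U$ fixed.

For each $\Lambda$, choose $\eta$ in (4) so that the cost of every design with at most $Tb+d$ rows changes by at most one. Write $J$ for the perturbed cost. Let $F(\tilde C)$ be the unperturbed error variance of $\theta_{k-d-1}$ given the measurements before time $k$. Then $J/W=F+o(1)$, uniformly over these designs. Lemma 4 gives
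$$\frac{J^*_{b+1}}W\le\frac1{2K(1+Tb)}+o(1). \tag{12}$$

Take any sequence $\Lambda\to\infty$, and any myopic run for each $\Lambda$. Let $\tilde C^t$ be the design after $t$ rounds, and put $F_t=F(\tilde C^t)$. Pass to a subsequence along which each $\tilde C^t$ converges to a design $\hat C^t$.

One option in round $t$ is to add $b$ sensors that read the coordinate $\theta_k$. They supply $b$ further independent unit-noise readings of $\theta_{k-d-1}$. Since the round is optimal,
$$F_t\le\frac{F_{t-1}}{1+bF_{t-1}}+o(1).$$
Together with $F_0\le1$, this gives
$$\limsup F_t\le\frac1{1+tb}. \tag{13}$$

We prove by induction that $\hat C_z^t=0$. This is vacuous for $t=0$. If it holds for $t-1$, then $\hat C_z^t$ has rank at most $b<d$, so its kernel contains a real unit vector $r$. Apply Lemma 5 to $\tilde C^t$ with
$$\zeta(q)=\frac{r}{h_1(q)^Hr}.$$
The denominator is a nonzero polynomial in $q$ that does not depend on $\Lambda$.

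Away from its zeros, we have $h_1^H\zeta=1$, $\rho\to0$ and $C_z^t\zeta\to0$. Therefore $E\to1+\|\hat f\|^2$, where $\hat f$ is the function $f$ of the design $\hat C^t$. Moreover, $1\le E\le\text{const}\cdot(1+\|\zeta\|^2)$ uniformly in $\Lambda$, and $\log(1+\|\zeta\|^2)$ is integrable. Dominated convergence, Jensen's inequality and (5) give
$$\liminf F_t\ge\exp\big(-\langle\log(1+\|\hat f\|^2)\rangle\big)\ge\frac1{1+tb-\|\hat C_z^t\|_F^2}.$$
Comparison with (13) shows that $\hat C_z^t=0$ and $F_t\to1/(1+tb)$. This completes the induction.

Thus every sequence of runs has a subsequence along which $J(\tilde C^T)/W\to1/(1+Tb)$. By (12), all runs satisfy $J(\tilde C^T)>KJ^*_{b+1}$ once $\Lambda$ is large enough. ∎

**Remark 3.** For $b=1$ the system has eight states. Two jointly designed sensors then beat any prescribed number of successively optimal sensors by any prescribed factor. The instance depends on that number and factor, and $\|A\|$ is large. Every round is solved to global optimality, so the loss is not due to the numerical solver.

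## 5 Examples

### 5.1 A nine-state system

For $(b_1,b_2)=(1,2)$ and $L=1$, the state (2) has nine coordinates. Apart from noise, the original network reads
$$z_{1,1,k}-\theta_{k-1},\qquad z_{2,1,k}+u_{2,1,k}-\theta_{k-1},\qquad z_{2,2,k}-u_{2,1,k-1}.$$
With the parameters of Theorem 1, one redundant sensor on $z_{1,1}$ estimates $\theta$ with error variance $O(\varepsilon)$. Two sensors on $z_{2,1}$ and $z_{2,2}$ achieve $O(\varepsilon^2)$.

Since $\tau(\{1,2\})=3/2>1$, Corollary 1 rules out every compromise. For each ordered pair of sensors, either the first sensor or the pair is worse than the optimum of its size by a factor of at least $\nu/\varepsilon$.

### 5.2 The first thresholds

With two targets of ratio $x>1$, the two bid sets have ratios $x$ and $1+1/x$. Hence $\tau_2=(1+\sqrt5)/2$.

With three targets, ratio 2 is always achievable:

- If $b_2\le2b_1$, bid $\{b_2,b_3\}$.
- If $b_2>2b_1$ and $b_3\ge b_1+b_2$, bid all three.
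- Otherwise bid $\{b_1,b_3\}$, whose sum is less than $2b_1+b_2<2b_2$.

For the targets $\{1,2,3\}$, each of the four bid sets has ratio at least 2. Hence $\tau_3=2$.

For the targets $\{1,3,6,9\}$, a ratio below $19/9$ forces the bids $1$, $3$ and $6$ in turn. The payment for the target 9 is then 19. Hence $\tau_4\ge19/9$. Theorem 2 now gives the following values.

| Overhead $\alpha$ | Worst-case loss $K(\alpha,\kappa)$ |
|---|---|
| $1\le\alpha<(1+\sqrt5)/2$ | $\Theta(\kappa^{1/2})$ |
| $(1+\sqrt5)/2\le\alpha<2$ | $\Theta(\kappa^{1/3})$ |
| $2\le\alpha<19/9$ | $\Theta(\kappa^{1/4})$ |
| $\alpha\ge4$ | $1$ |

## 6 Conclusion

This paper has determined the worst-case price of plug-and-play design for scalar sensors with a common norm bound and noise variance. The monotonicity theorem of [1], combined with doubling, matches every jointly designed set of redundant sensors using four times as many sensors. No other property of the Kalman filter lowers this factor in general. Below it, the loss has order $\kappa^{1/N(\alpha)}$, and repeated optimal additions of a fixed size have no uniform guarantee at any overhead.

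These are worst-case statements. The hard instances have widely separated noise scales, and the constants $\nu_\alpha$ come from compactness and are not explicit. The matching plans use exact optimal designs and are not claimed to be efficiently computable. It remains open whether isotropic process noise together with nonexpansive dynamics allows a smaller overhead.
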